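# The Sample Cost of Convex $(L_0,L_1)$-Smooth Optimization with Heavy-Tailed Noise: What Data Reuse Can and Cannot Save

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for convex $(L_0,L_1)$-smooth optimization with heavy-tailed noise use a fresh sample for every gradient, so one number measures both data and computation. We separate these resources. If samples may be reused, we show that

$$\sqrt{L_0R_0^2/\varepsilon}+(L_1R_0)^{2/3}+(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)}$$

samples suffice, up to logarithmic factors. With fresh samples, the optimal middle term is $L_1R_0$. Our main result is a matching lower bound in polynomial dimension against every method that makes sub-exponentially many gradient evaluations. Thus terms usually regarded as optimization error, including Nesterov's $\sqrt{L_0R_0^2/\varepsilon}$, are also requirements on the amount of data. The obstruction is computational: on our hard problems, the global minimizer of a single sampled loss is already $\varepsilon$-optimal. It disappears when the noise is bounded. The proof rests on a Gaussian fingerprinting construction that withstands exponentially many adaptive probes.

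## 1 Introduction

Heavy-tailed gradient noise and $(L_0,L_1)$-smoothness are two standard explanations for the success of gradient clipping (Zhang et al., 2020a;b). Chezhegov et al. (2025) studied them together for convex problems. Their bound for Clip-SGD has no exponential factor, but it applies only after about $(L_1R_0)^{2+\alpha}/\delta$ iterations. They asked how much of this initial cost is necessary.

For methods that draw a new sample at each call, the answer is now known. Rudomanov et al. (2026) show that the optimal number of calls is of order $\sqrt{L_0R_0^2/\varepsilon}+L_1R_0$ plus a statistical term.

However, the first two terms come from lower bounds for *exact* gradients. Those bounds say nothing about data, since one noiseless sample can be reused forever. In practice a dataset is visited many times, and one might expect additional passes to pay for everything except the statistical term. This leads to our question:

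> *Under heavy-tailed noise and $(L_0,L_1)$-smoothness, how much data can be replaced by computation?*

**Our contribution.** We answer this question up to logarithmic factors. Define

$$\Sigma:=\left(\frac{\sigma R_0}{\varepsilon}\right)^{\frac{\alpha}{\alpha-1}},\qquad \mathcal N:=1+\sqrt{\frac{L_0R_0^2}{\varepsilon}}+(L_1R_0)^{2/3}+\Sigma .$$

- **Reuse helps.** A clipped method succeeds with $\tilde{\mathcal O}(\mathcal N)$ samples and $\tilde{\mathcal O}(\mathcal N+L_1R_0)$ gradient evaluations (Theorem 1).
- **Further savings take exponential computation.** In polynomial dimension, $\Omega(\mathcal N)$ samples are necessary unless the number of evaluations is exponential (Theorem 2). The method may revisit its samples in any adaptive way.
- **The obstruction needs unbounded noise.** For bounded noise, polynomially many evaluations remove $L_0$ and $L_1$ from the sample size (Theorem 3).

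Table 1: Samples and gradient evaluations for convex $(L_0,L_1)$-smooth problems. Constants and logarithmic factors are omitted, including $\ln d$ in Theorem 1.

| Reference | Samples | Evaluations |
|---|---|---|
| Chezhegov et al. (2025) | $\frac{L_0R_0^2}{\varepsilon}+\frac{(L_1R_0)^{2+\alpha}}{\delta}+(1+L_1R_0)^{\frac{\alpha}{\alpha-1}}\Sigma$ | same |
| Rudomanov et al. (2026), optimal without reuse | $\sqrt{L_0R_0^2/\varepsilon}+L_1R_0+\Sigma$ | same |
| **Theorem 1** | $\mathcal N$ | $\mathcal N+L_1R_0$ |
| **Theorem 2** (lower bound) | $\mathcal N$ | any number up to $\exp(d/\mathrm{poly})$ |
| **Theorem 3** (bounded noise) | $1+\sigma^2R_0^2/\varepsilon^2$ | polynomial |

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $\mathtt{clip}(x,\lambda)=\min\{1,\lambda/\|x\|\}x$. The projection onto $\{x:\|x\|\le R_0\}$ is $\Pi$. The *median* of several vectors is the one among them that is the center of the smallest ball containing more than half of them.

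**Problem.** We consider

$$\min_{x\in\mathbb R^d}\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]\}.\tag{1}$$

**Assumptions.** We use the assumptions of Chezhegov et al. (2025), with the origin as the starting point. Throughout, $L_0,R_0,\sigma>0$ and $L_1\ge0$.

**Assumption 1** (Convexity). *The function $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R_0$. We write $f^*=f(x^*)$.*

**Assumption 2** ($(L_0,L_1)$-smoothness). *For all $x,y\in\mathbb R^d$,*
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.$$

**Assumption 3** (Noise). *For some $\alpha\in(1,2]$ and all $x\in\mathbb R^d$,*
$$\mathbb E[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .$$

Convexity and smoothness are imposed on $f$ only, not on the individual losses.

**Methods with data reuse.** An *$(n,Q)$-method* draws at most $n$ independent samples from $\mathcal D$ and makes at most $Q$ queries. A query specifies a point $x$ and one of the drawn samples $\xi$. The answer is $(f(x,\xi),\nabla f(x,\xi))$. The method may be adaptive and randomized, may perform arbitrary computations between queries, and may output any point $\hat x$.

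## 3 Related Work

**Fresh samples.** Sadiev et al. (2023) analyze clipped methods under heavy tails and ordinary smoothness. Gaash et al. (2025) treat $(L_0,L_1)$-smoothness with light tails. Following Chezhegov et al. (2025), El Bakkali El Kadi and Gorbunov (2026) obtain acceleration under both assumptions. Rudomanov et al. (2026) determine the optimal number of calls, provided $\delta$ is at least inverse polynomial in the problem parameters. The exponent $2/3$ occurs in ball acceleration (Carmon et al., 2020) and in the deterministic bound of Vankov et al. (2025). There it is multiplied by the logarithm of the initial gap, which can be of order $L_1R_0$.

**Reused samples.** Foster et al. (2019) show that the sample complexity of making the gradient small depends only logarithmically on the smoothness constant if *every loss is convex*. They ask whether that requirement can be removed. The non-convex lower bounds of Arjevani et al. (2023) permit a batch of simultaneous queries per sample, in a dimension polynomial in the batch size. Their bounds for active oracles, like those of Chen et al. (2026), permit revisiting a sample but charge for each visit. Our lower bound charges only for samples.

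**Fingerprinting.** Our construction borrows the idea of tracing an estimate back to its data (Boneh and Shaw, 1998; Tardos, 2008). This idea underlies the hardness of adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015), which Livni (2024) connects to the queries of gradient descent. In adaptive data analysis, the adversary selects the queries. Here the learner selects them and can probe the tracing rule exponentially many times.

## 4 Main Results

Let $C_0$ be the absolute constant in Proposition 2 (Appendix A), and let $\iota=\ln(4/\delta)$. Set

$$K_1=\lceil C_0(3+L_1R_0+\iota)\rceil,\qquad \mu=\frac{4K_1\sqrt d\,\sigma}{\delta},\qquad \Delta=\varepsilon+L_0R_0^2+\mu\sqrt d\,R_0,$$

$$\frac1\tau=\max\left\{12\sqrt{\frac{L_0R_0^2}{\varepsilon}},\ 17(L_1R_0)^{2/3},\ \iota\Big(1+\Big(\frac{3200\,\sigma R_0}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}\Big)\right\},\tag{2}$$

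$$\lambda=\frac{\varepsilon}{64\iota\tau R_0},\qquad K=\left\lceil\frac{1+\ln(4\Delta/\varepsilon)}{\tau}\right\rceil,\qquad b=\left\lceil8\ln\frac{4K}{\delta}\right\rceil .$$

---

**Algorithm 1** Clipped acceleration with a one-sample warm start

**Stage 1.** Draw one sample $\xi_0$. Run the method of Proposition 2 with noise level $\mu\sqrt d$, accuracy $\Delta$, and failure probability $\delta/4$. Answer each query $x$ by rounding $\nabla f(x,\xi_0)$ to the nearest point of $u+\mu\mathbb Z^d$, where $u\sim\mathrm{Unif}[0,\mu)^d$ is drawn anew. Call the output $x_0$.

**Stage 2.** Set $z_0=0$ and $A_0=R_0^2/(2\Delta)$. For $k=0,\dots,K-1$, while $A_k<2R_0^2/\varepsilon$:

1. Set $y_k=(1-\tau)x_k+\tau z_k$.
2. Let $m_k$ be the median of $b$ fresh stochastic gradients at $y_k$. Set $q_k=m_k$ if $\|m_k\|>36\sigma$, and $q_k=0$ otherwise.
3. With one more fresh sample $\xi$, set $g_k=m_k+\mathtt{clip}(\nabla f(y_k,\xi)-m_k,\lambda)$.
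4. Set $a_k=\min\big\{\frac{\tau A_k}{1-\tau},\frac{1}{48\tau L_1\|q_k\|}\big\}$, with $1/0=\infty$, and $A_{k+1}=A_k+a_k$.
5. Set $z_{k+1}=\Pi(z_k-a_kg_k)$ and $x_{k+1}=x_k+\frac{a_k}{\tau A_{k+1}}(y_k-6\tau a_kq_k-x_k)$.

Return the last iterate.

---

**Theorem 1** (Upper bound). *Let Assumptions 1–3 hold, $\varepsilon>0$, and $\delta\in(0,1/4]$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $f(\hat x)-f^*\le\varepsilon$. The algorithm uses*
$$n=\mathcal O\big(\mathcal N\ln^3(d\mathcal N/\delta)\big)\ \text{samples}\qquad\text{and}\qquad Q=\mathcal O(n+L_1R_0)\ \text{queries},$$
*where the constants depend only on $\alpha$.*

*Proof sketch.* With high probability, rounding gives the same answers for $\nabla f(\cdot,\xi_0)$ as for $\nabla f$. The trajectory then does not depend on $\xi_0$, so this sample can be used repeatedly. Stage 1 reduces the initial gap from exponential to polynomial size. In Stage 2, each iteration either multiplies $A_k$ by $1/(1-\tau)$ or decreases a potential by $\Omega((\tau L_1)^{-2})$. Balancing the two counts gives the exponent $2/3$. See Appendices B.1 and B.2. $\square$

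**Theorem 2** (Lower bound). *There is an absolute constant $C$ such that the following holds for every $\alpha\in(1,2]$ and $0<\varepsilon\le L_0R_0^2/1280$.*

**(a)** *Define*
$$T=\left\lfloor\max\left\{\frac1{600}\sqrt{\frac{L_0R_0^2}{\varepsilon}},\ \Big(\frac{L_1R_0}{304}\Big)^{2/3}\right\}\right\rfloor,\qquad P=\Big(T\max\Big\{1,\frac{\varepsilon}{\sigma R_0}\Big\}\Big)^C,$$
*and suppose $T\ge2$ and $d\ge P$. For every $(n,Q)$-method with*
$$n<T\qquad\text{and}\qquad Q\le\exp(d/P),$$
*there is a problem on $\mathbb R^d$, with continuously differentiable losses satisfying Assumptions 1–3, on which*
$$\mathbb P\{f(\hat x)-f^*>\varepsilon\}\ge1/2 .$$
*On the same problem, with probability at least $3/4$ over one sample $\xi$, every global minimizer of $f(\cdot,\xi)$ is $\varepsilon$-optimal for $f$.*

**(b)** *In every dimension and for every $Q$, a method that succeeds with probability at least $1-\delta$ on all such problems needs $n\ge(\sigma R_0/(6\varepsilon))^{\alpha/(\alpha-1)}\ln\frac1{2\delta}$.*

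Part (b) is the usual two-point bound, included for completeness. Part (a) is the main result. For example, if $\sigma R_0\ge\varepsilon$, it applies in dimension $d=T^{2C}$ to methods making $e^{\sqrt d}$ queries.

*Proof sketch.* We start from a convex function with hidden directions $v_1,\dots,v_T$ that must be discovered in order. A loss never returns $v_k$ exactly. It returns a nearby vector marked by a set of $k$ sample identities. When queried, the loss with identity $i$ finds the mark $A$ best correlated with the query point. It then reveals the next direction with mark $A\cup\{i\}$. If $i\in A$, it reveals no further direction. At each fixed point this event is rare, so the variance is small.

The difficulty is that the method can combine exponentially many answers to erase or forge a mark. We draw the marks from a Gaussian field with covariance $1/(1+|A\setminus B|)$. An exact identity for this covariance shows that each unseen vector has its conditional mean inside a strictly shrunken symmetric convex hull of the accessible vectors (Lemma 4). Hence, except with exponentially small probability, the winning mark contains only identities that the method has drawn. Reaching $v_T$ then requires $T$ distinct samples. See Appendices B.3 and B.4. $\square$

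**Theorem 3** (Bounded noise). *Let Assumptions 1–3 hold. Suppose also that $\sup_x\|\nabla f(x,\xi)-\nabla f(x)\|\le\sigma$ almost surely. Then an $\varepsilon$-optimal point can be found with probability at least $1-\delta$ using*
$$n=\mathcal O\Big(1+\frac{\sigma^2R_0^2}{\varepsilon^2}\ln\frac e\delta\Big),\qquad Q=\mathcal O\Big(nd\Big(L_1R_0+\ln\Big(2n+\frac{L_0R_0^2}{\varepsilon}\Big)\Big)\Big).$$

The proof is in Appendix C.

## 5 Discussion of the Results

### 5.1 Comparison with Rudomanov et al. (2026)

**Upper bounds.** Their term $L_1R_0$ is optimal for gradient evaluations. Theorem 1 keeps their evaluation count up to logarithms and reduces the corresponding number of samples to $(L_1R_0)^{2/3}$. We use their method as a subroutine in Stage 1, and Stage 2 follows their rule for damping accelerated steps. Random rounding is a standard way to obtain replicability (Impagliazzo et al., 2022). Separating the two updates follows linear coupling (Allen-Zhu and Orecchia, 2017). It lets a noise spike move $z_k$ without forcing a long gradient step.

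**Lower bounds.** Their geometric lower bounds use exact gradients and therefore do not limit the sample size. Lemma 5 supplies this missing step for any hard function satisfying Definition 1.

### 5.2 On the Scope of the Lower Bound

**Is it specific to generalized smoothness?** No. For $L_1=0$, it makes $\sqrt{L_0R_0^2/\varepsilon}$ a lower bound on the number of samples. For convex $G$-Lipschitz objectives, the same construction gives $\Omega(G^2R_0^2/\varepsilon^2)$ samples, even if $\sigma$ is polynomially smaller than $G$ (Remark 1).

**Is the dependence on $d$ in Theorem 1 necessary?** Some dependence is. In dimension exponential in $\sqrt{L_1R_0}$, the lower bound rises to $\Omega(L_1R_0)$ samples (Remark 1).

**What is not covered?** Our individual losses are not required to be convex, as Assumptions 1–3 allow. We claim no such lower bound for convex losses. The result concerns oracle access, rather than access to a formula for each loss. We have not optimized the exponent $C$.

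## 6 Conclusion

Up to logarithmic factors, we determined how much data a query-efficient method needs for convex $(L_0,L_1)$-smooth optimization with heavy-tailed noise. One sample suffices to leave the region of exponentially large gradients. Beyond that point, saving data requires exponentially many queries in the worst case. Open questions include the smallest dimension in which this happens, the exact logarithmic factors, and whether a similar barrier holds for explicitly given losses under cryptographic assumptions.

## References

- Z. Allen-Zhu, L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. ITCS, 2017.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 1998.
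- Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.
- S. Chezhegov, A. Beznosikov, S. Horváth, E. Gorbunov. Convergence of Clipped-SGD for convex $(L_0,L_1)$-smooth optimization with heavy-tailed noise. Preprint, 2025.
- T. El Bakkali El Kadi, E. Gorbunov. Acceleration survives heavy tails and generalized smoothness. arXiv:2610.23301, 2026.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
- O. Gaash, K. Levy, Y. Carmon. Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. Preprint, 2025.
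- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- R. Livni. Making progress based on false discoveries. ITCS, 2024.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Peters, V. Niculae, A. Martins. Sparse sequence-to-sequence models. ACL, 2019.
- M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111, 2026.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. ICML, 2023.
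- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- D. Vankov, A. Rodomanov, A. Nedich, L. Sankar, S. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. ICLR, 2025.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020a.
- J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020b.

## A Auxiliary Facts

**Lemma 1** (Sadiev et al., 2023, Lemma 5.1). *Let $\mathbb EX=x$, $\mathbb E\|X-x\|^\alpha\le\sigma^\alpha$, and $\|x\|\le\lambda/2$. Then $\theta=\mathtt{clip}(X,\lambda)-x$ satisfies*
$$\|\theta\|\le2\lambda,\qquad\|\mathbb E\theta\|\le2^\alpha\sigma^\alpha\lambda^{1-\alpha},\qquad\mathbb E\|\theta\|^2\le18\sigma^\alpha\lambda^{2-\alpha}.$$

**Proposition 1** (Chen et al., 2023). *Assumption 2 implies*
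$$\|\nabla f(u)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(y)\|)e^{L_1\|u-y\|}\|u-y\| .$$

Integrating this inequality gives, whenever $L_1\|u-y\|\le1/2$,
$$f(u)\le f(y)+\langle\nabla f(y),u-y\rangle+(L_0+L_1\|\nabla f(y)\|)\|u-y\|^2.\tag{3}$$

**Proposition 2** (Rudomanov et al., 2026, Theorem 3.3). *Let Assumptions 1 and 2 hold. Suppose each oracle call uses independent randomness and returns an unbiased estimate $g$ with $\mathbb E\exp(\|g-\nabla f(x)\|^2/s^2)\le e$. There are an absolute constant $C_0$ and a method with the following property. For any $\Delta>0$ and $\delta'\in(0,1/4]$, it returns a $\Delta$-optimal point with probability at least $1-\delta'$. On every trajectory it makes at most*
$$C_0\Big(1+\sqrt{L_0R_0^2/\Delta}+L_1R_0+(sR_0/\Delta)^2\ln(e/\delta')\Big)$$
*calls.*

## B Missing Proofs

Auxiliary symbols in the lower-bound proofs are unrelated to those in Algorithm 1.

### B.1 Lemmas for the Upper Bound

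**Lemma 2** (One sample suffices for Stage 1). *Stage 1 makes at most $K_1$ queries. With probability at least $1-\delta/2$, it returns $x_0$ with $f(x_0)-f^*\le\Delta$.*

*Proof.* Consider an ideal run that uses the same shifts and internal randomness but rounds $\nabla f(x)$. Its rounding errors are uniform on $[-\mu/2,\mu/2]^d$, so Proposition 2 applies with $s=\mu\sqrt d$. By the choice of $\Delta$, the method makes at most $K_1$ calls. The ideal run fails with probability at most $\delta/4$.

A uniform shift rounds two fixed vectors $g,g'$ differently with probability at most $\|g-g'\|_1/\mu$. Each query of the ideal run is independent of $\xi_0$ and of the current shift. At that query, $\nabla f(x)$ and $\nabla f(x,\xi_0)$ are therefore rounded differently with probability at most $\sqrt d\,\sigma/\mu=\delta/(4K_1)$. If this never happens, the actual and ideal runs coincide. $\square$

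Define $V_k=A_k(f(x_k)-f^*)+\frac12\|z_k-x^*\|^2$, $\theta_k=g_k-\nabla f(y_k)$, and $\rho=12\sigma$.

**Lemma 3** (Descent lemma). *If iteration $k$ is executed and $\|m_k-\nabla f(y_k)\|\le\rho$, then*
$$V_{k+1}-V_k\le-a_k^2\|q_k\|^2+Z_k,\qquad Z_k:=-a_k\langle\theta_k,z_k-x^*\rangle+a_k^2(32\rho^2+2\|\theta_k\|^2).$$

*Proof.* We omit the index $k$. Since $\tau\le1/2$ and $A<2R_0^2/\varepsilon$, we have
$$a\le4\tau R_0^2/\varepsilon.\tag{4}$$
Let $\gamma=6\tau a$ and $u=y-\gamma q$. By (2), (4), and the definition of $a$, we have $\gamma L_0\le1/6$ and $\gamma L_1\|q\|\le1/8$.

If $q\ne0$, then $\|q-\nabla f(y)\|\le\|q\|/3$. Hence $\langle\nabla f(y),q\rangle\ge\frac23\|q\|^2$ and $\|\nabla f(y)\|\le\frac43\|q\|$. Inequality (3) gives
$$f(u)-f(y)\le-\tfrac\gamma3\|q\|^2,$$
which also holds when $q=0$.

Since $a\le\tau A_{k+1}$, the point $x_{k+1}$ is a convex combination of $x$ and $u$. Convexity yields
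$$\begin{aligned}A_{k+1}(f(x_{k+1})-f^*)-A(f(x)-f^*)&\le\tfrac a\tau(f(u)-f(y))+a(f(y)-f^*)+\tfrac{(1-\tau)a}{\tau}(f(y)-f(x))\\&\le-2a^2\|q\|^2+a\langle\nabla f(y),z-x^*\rangle .\end{aligned}$$

Non-expansiveness of $\Pi$ gives
$$\tfrac12\|z_{k+1}-x^*\|^2-\tfrac12\|z-x^*\|^2\le-a\langle g,z-x^*\rangle+\tfrac{a^2}2\|g\|^2 .$$
Finally, $\|g\|\le\|q\|+4\rho+\|\theta\|$, so $\frac12\|g\|^2\le\|q\|^2+32\rho^2+2\|\theta\|^2$. Adding the inequalities proves the claim. $\square$

### B.2 Proof of Theorem 1

**Part 1: Medians.** By Markov's inequality, a fresh gradient has error at most $4\sigma$ with probability at least $3/4$. By Hoeffding's inequality, more than half of a batch has this property, except with probability $e^{-b/8}$. The ball defining the median then has radius at most $8\sigma$ and contains an accurate gradient. Thus all medians have error at most $\rho$ with probability at least $1-\delta/4$.

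**Part 2: Accumulated noise.** Set $Z_k=0$ if iteration $k$ is not executed or its median is inaccurate. Let $\beta=\sigma^\alpha\lambda^{1-\alpha}$. From (2), (4), and the stopping rule,
$$\lambda\ge2\rho,\qquad\beta\le\frac{\varepsilon}{3200R_0},\qquad a_k\lambda\le\frac{R_0}{16\iota},\qquad\sum_ka_k\le\frac{4R_0^2}{\varepsilon}.$$

Let $\mathbb E_k$ denote expectation conditional on everything preceding the last sample of iteration $k$. This conditioning determines $m_k$ and $a_k$. Apply Lemma 1 to $\nabla f(y_k,\xi)-m_k$. Using $\|z_k-x^*\|\le2R_0$ and $\sigma^2\le\lambda\beta$, we get
$$|Z_k|\le5a_k\lambda R_0,\qquad\mathbb E_kZ_k\le300a_kR_0\beta,\qquad\mathbb E_kZ_k^2\le725a_k^2R_0^2\lambda\beta .$$

For $t=2\iota/R_0^2$, we have $t|Z_k|\le1$ and $ta_k\lambda R_0\le1/8$. The inequality $e^s\le1+s+s^2$ for $s\le1$ gives
$$\mathbb E_ke^{tZ_k}\le\exp(400\,t\,a_kR_0\beta).$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/4$, every partial sum satisfies
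$$\sum_{j<k}Z_j\le\frac{\iota}{t}+400R_0\beta\sum_ja_j\le R_0^2.$$

**Part 3: Final bound.** With probability at least $1-\delta$, the events in Lemma 2 and Parts 1 and 2 all hold. Then $V_0\le R_0^2$, and Lemma 3 gives
$$V_k+\sum_{j<k}a_j^2\|q_j\|^2\le2R_0^2.\tag{5}$$

Consequently, the second term in the definition of $a_k$ is selected at most $2(48\tau L_1R_0)^2\le1/\tau$ times. Every other iteration multiplies $A_k$ by $1/(1-\tau)\ge e^\tau$. Thus $A_k$ reaches $2R_0^2/\varepsilon$ within $K$ iterations, and (5) gives $f(\hat x)-f^*\le\varepsilon$.

The algorithm uses at most $1+K(b+1)$ samples and $K_1+K(b+1)$ queries. The stated bounds follow because $1/\tau=\mathcal O(\iota\mathcal N)$ and $\Delta/\varepsilon$ is polynomially bounded in $d$, $\mathcal N$, and $1/\delta$. $\square$

### B.3 Lemmas for the Lower Bound

**The Gaussian marks.** Fix integers $N>T\ge2$ and $D\ge1$, and a number $\nu\in(0,1]$. Take $T$ disjoint coordinate blocks of size $D$ in $\mathbb R^d$. For sets of equal size, define
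$$\kappa(A,B)=\frac1{1+|A\setminus B|}=\int_0^1t^{\|\mathbf 1_A-\mathbf 1_B\|^2/2}\,dt .$$
This is a mixture of Gaussian kernels, so it is positive semidefinite.

In block $k$, draw $v_k\sim N(0,I_D/D)$. For each $j\in[N]$, also draw a centered Gaussian family $\{\zeta(j,A):A\subseteq[N],\,|A|=k\}$ in that block, with
$$\mathbb E[\zeta(j,A)\zeta(j,B)^\top]=\kappa(A,B)I_D/D .$$
The vectors $v_k$ and the families for different pairs $(j,k)$ are mutually independent.

A *label of level $k$* is a pair $a=(j,A)$ with $|A|=k$. Its vector is
$$y_a=y(j,A)=v_k+\nu\zeta(j,A).$$
For $S\subseteq[N]$, call a label *internal* if $j\in S$ and $A\subseteq S$, and *external* otherwise. Let $\mathcal Y_S$ be the collection of internal vectors. Let $M_k(x)$ be the maximum of $|\langle x,y_a\rangle|$ over internal labels of level $k$, or zero if there are none. Set
$$\omega=\frac{\nu^2}{48T^3}.$$

**Lemma 4** (External labels lose). *If $|S|<T$, then every external label $a$ of level $k$ satisfies*
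$$\big|\langle x,\mathbb E[y_a\mid\mathcal Y_S]\rangle\big|\le(1-24\omega)M_k(x)\qquad\text{for all }x.$$

*Proof.* If $k>|S|$, the conditional mean is zero. Assume $k\le|S|$. We omit the factor $I_D/D$ from covariances.

Let $\bar y$ be the average of the internal vectors of level $k$. Its covariance with each of them is $1+\nu^2\bar\kappa/|S|$. Here $\bar\kappa\in[1/T,1]$ is the average of $\kappa(A,B)$ over $k$-subsets $A\subseteq S$, which is the same for every $k$-subset $B\subseteq S$. The covariance of $v_k$ with each of them is $1$. By joint Gaussianity,
$$\mathbb E[v_k\mid\mathcal Y_S]=\vartheta\bar y,\qquad\vartheta=\frac1{1+\nu^2\bar\kappa/|S|}\le1-\frac{\nu^2}{2T^2}.\tag{6}$$
This proves the claim for $a=(j,A)$ with $j\notin S$.

Now let $j\in S$ and $A\not\subseteq S$. Fix $c\in A\setminus S$. Put $I=S\setminus A$, $m=|I|$, and $A_i=(A\setminus\{c\})\cup\{i\}$ for $i\in I$.

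Take any $k$-subset $B\subseteq S$, and let $u=|A\setminus B|\ge1$. Exactly $u$ elements of $I$ belong to $B$. For these elements, $|A_i\setminus B|=u-1$. For the others, $|A_i\setminus B|=u$. Therefore
$$\sum_{i\in I}\kappa(A_i,B)=u\cdot\frac1u+\frac{m-u}{1+u}=(m+1)\kappa(A,B).\tag{7}$$

By (7), the vector $\zeta(j,A)-\frac1{m+1}\sum_{i\in I}\zeta(j,A_i)$ is uncorrelated with $\mathcal Y_S$, and hence independent of it. It follows that
$$\mathbb E[y(j,A)\mid\mathcal Y_S]=\frac1{m+1}\Big(\vartheta\bar y+\sum_{i\in I}\mathbb E[y(j,A_i)\mid\mathcal Y_S]\Big).$$
Each $A_i$ has fewer elements outside $S$ than $A$ does. By induction on that number, the absolute inner product with $x$ is at most $\frac{m+\vartheta}{m+1}M_k(x)$. Now use (6) and $m+1\le T$. $\square$

We next state the property required of a hard function. It is a version of the usual robust zero-chain property. Write $r(x)=\sqrt{1+\|x\|^2}$.

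**Definition 1.** *Let $\ell,\varrho\ge1$ and $\Gamma>0$. A function $F:\mathbb R^T\times\mathbb R\to[0,\infty)$ is an $(\ell,\varrho,\Gamma)$-chain if $F$ and $\nabla F$ are $\ell$-Lipschitz and:*

- **(C1)** *If $|z_l|\le1$ for all $l\ge k$, then $F(z,r)=F((z_1,\dots,z_k,0,\dots,0),r)$.*
- **(C2)** *If $r\ge\varrho$ and $\|z\|\le2r$, then $F(z,r)=F(0,r)$.*
- **(C3)** *If $|z_T|\le1$, then $F(z,r)\ge\Gamma$. Also, $F(z^*,r(z^*))=0$ for some $z^*$.*

For $U\in\mathbb R^{d\times T}$ with orthonormal columns, put $f_U(x)=F(U^\top x,r(x))$. Its minimum is zero and is attained at $Uz^*$.

**Lemma 5** (From chains to samples). *There is an absolute constant $C'$ with the following property. Let $F$ be a chain, $0<\eta\le\min\{1,\Gamma/4\}$, and $d\ge P':=(2T\ell\varrho/\eta)^{C'}$. For every $(n,Q)$-method with $n<T$ and $Q\le e^{d/P'}$, there are a matrix $U$ and a finitely supported distribution of $C^1$ losses such that:*

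1. *The mean loss is $f_U$, and the gradient variance is at most $\eta^2$ at every point.*
2. *The output satisfies $f_U(\hat x)\ge\Gamma$ with probability at least $1/2$.*
3. *With probability at least $3/4$, every global minimizer of one sampled loss satisfies $f_U\le\Gamma/2$.*

*Proof.* **Part 1: Construction.** Use the Gaussian marks with
$$\nu=\frac{\eta}{12\ell\varrho\sqrt T},\qquad D=\lfloor d/T\rfloor,\qquad p=\lceil(T+2)\ln N\rceil,\qquad\Lambda=\frac{186\,p\varrho T}{\omega}.$$
Choose the smallest $N>T$ such that
$$10\varrho\Lambda\sqrt{T/N}\le\nu.\tag{8}$$
Since $\Lambda$ grows only logarithmically in $N$, this $N$ is polynomially bounded in $T\ell\varrho/\eta$. Let $U$ have columns $u_k=v_k/\|v_k\|$, and write $f=f_U$.

Add a null label $\varnothing$ of level zero, whose set is empty. It always counts as internal. The set $\mathcal A$ of all labels has size at most $N^{T+2}\le e^p$.

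Fix a nondecreasing $C^1$ function $\Psi$ that is zero on $(-\infty,1/4]$, is one on $[1/2,\infty)$, and has $\Psi'\le8$. Define scores
$$s_\varnothing(x)=\tfrac14,\qquad s_a(x)=|\langle x,y_a\rangle|+2\varrho k\,\Psi(|\langle x,y_a\rangle|)\quad\text{for }a\text{ of level }k\ge1.$$
We use the sparse weights known as entmax (Peters et al., 2019):
$$w_a(x)=\left(\frac{(s_a(x)-t(x))_+}{\omega}\right)^p,$$
where $t(x)$ is the unique number for which $\sum_aw_a(x)=1$. Since no weight exceeds one,
$$t(x)\ge\max_as_a(x)-\omega.\tag{9}$$
In particular, a score contributes nothing near its kink at $\langle x,y_a\rangle=0$. The implicit function theorem shows that $t$ and the weights are $C^1$.

For $i\in[N]$ and a label $a$ with set $A$, let $B=A\cup\{i\}$, and let $B_l$ consist of its $l$ smallest elements. Define $Y_{i,a}\in\mathbb R^{d\times T}$ to have column $y(i,B_l)$ for $l\le\min\{|B|,T\}$, and zero columns afterwards. Put
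$$F_{i,a}(x)=F(Y_{i,a}^\top x,r(x)),\qquad f_i(x)=\sum_aw_a(x)F_{i,a}(x).$$

To make the mean exact, set $\pi=1/(8T)$ and
$$f_0=f-\frac{1-\pi}{\pi}\cdot\frac1N\sum_{i=1}^N(f_i-f).$$
The sampled loss is $f_0$ with probability $\pi$. Otherwise it is $f_i$ for a uniform $i\in[N]$. Its mean is $f$.

**Part 2: Variance.** Let $\mathcal E$ be the following event:

- All $\|v_k\|^2$ and $\|\zeta(j,A)\|^2$ lie within $1/N$ of one.
- We have $|\langle\zeta(i,A),\zeta(j,B)\rangle|\le1/N$ whenever $i\ne j$.

The chi-square tail bound and polarization give $\mathbb P\{\overline{\mathcal E}\}\le4(|\mathcal A|^2+T)e^{-D/(8N^2)}$. This is at most $1/16$ for large $C'$.

Assume $\mathcal E$. Every label of level $k\ge1$ satisfies
$$\|y_a-u_k\|\le3\nu,\qquad\|y_a\|\le2.\tag{10}$$
Different columns lie in different blocks, so $\|Y_{i,a}\|\le2$. If $\|x\|>\varrho$, all losses agree with $f$ near $x$, by (C2). Fix $\|x\|\le\varrho$. We need three estimates.

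*The weights have bounded total gradient.* The scores are $34\varrho T$-Lipschitz, and $\nabla t$ is a convex combination of their gradients. Hölder's inequality gives $\sum_aw_a^{1-1/p}\le|\mathcal A|^{1/p}\le e$. Thus $c_a:=w_a+\|\nabla w_a\|$ satisfies
$$\sum_ac_a\le1+\frac{68e\,p\varrho T}{\omega}\le\Lambda.\tag{11}$$
Also, $c_a=0$ whenever $w_a=0$.

*A fixed point is nearly orthogonal to the marks returned by most losses.* Define
$$e_i=\frac\varrho N+\Big(\sum_{k=1}^T\max_{|B|=k}\langle x,\zeta(i,B)\rangle^2\Big)^{1/2}.$$
At each level, choose a maximizing vector for every $i$. The Gram matrix of these $N$ vectors has absolute row sums at most two, and hence norm at most two. Summing over the orthogonal blocks gives
$$\frac1N\sum_ie_i^2\le\frac{6\varrho^2}{N}.\tag{12}$$

*Labels with positive weight have sufficiently high level.* Let $k(x)$ be the largest $k$ with $|\langle x,u_k\rangle|>3/4$, or zero if none exists. Suppose $k(x)\ge1$. Since $3\nu\varrho\le1/4$, (10) shows that labels of this level have score above $1/2+2\varrho k(x)$. Lower-level labels have score at most $2\varrho k(x)$. By (9), every label with positive weight has level at least $k(x)$.

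Consider such a label $a$, with set $A$. First suppose $i\notin A$, and let $k'=\min\{|A|+1,T\}$. Let $U'$ be $U$ with the columns after $k'$ replaced by zero. By (C1), $f=F(U'^\top\cdot,r(\cdot))$ near $x$. Moreover, $\|Y_{i,a}-U'\|\le3\nu$ and $\|(Y_{i,a}-U')^\top x\|\le e_i$. Therefore, at $x$,
$$|F_{i,a}-f|\le\ell e_i,\qquad\|\nabla F_{i,a}-\nabla f\|\le3\nu\ell+2\ell e_i.$$
If $i\in A$, the two errors are at most $3\ell\varrho$ and $5\ell$, respectively.

Since $\sum_a\nabla w_a=0$,
$$\nabla f_i-\nabla f=\sum_aw_a(\nabla F_{i,a}-\nabla f)+\sum_a(F_{i,a}-f)\nabla w_a.$$
Hence both $\|\nabla f_i-\nabla f\|$ and $|f_i-f|$ are at most
$$3\nu\ell+2\ell\Lambda e_i+5\ell\varrho\,C_i,\qquad C_i:=\sum_{a=(j,A):\ i\in A}c_a.$$
By (11), $C_i\le\Lambda$ and $\sum_iC_i\le T\Lambda$. Combining these bounds with (12) and (8), the root mean square of either error over $i\in[N]$ is at most
$$3\nu\ell+10\ell\varrho\Lambda\sqrt{T/N}\le4\nu\ell.\tag{13}$$
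Including $f_0$ multiplies the bound on the mean square by $(1-\pi)/\pi\le8T$. The gradient variance is thus at most $128T\nu^2\ell^2\le\eta^2$. This proves claim 1 on $\mathcal E$.

**Part 3: The method sees only internal labels.** With probability at least $7/8$, no sampled loss is $f_0$. Fix such a sequence of samples, and fix the method's randomness. Let $S\subseteq[N]$ be the set of sampled indices, so $|S|<T$. The remaining randomness is Gaussian, and we do not condition it on $\mathcal E$.

For $i\in S$, define $f_i^S$ in the same way as $f_i$, but use only internal labels, including in the equation for $t(x)$. This function depends only on $\mathcal Y_S$. Run the method with these losses. The queries and output of this simulated run are functions of $\mathcal Y_S$.

Conditional on $\mathcal Y_S$, each $y_a$ is Gaussian with covariance at most $2I/D$. Thus, except with probability
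$$2Q|\mathcal A|\exp\Big(-\frac{D\omega^2}{4\varrho^2}\Big)\le\frac1{16},$$
we have $|\langle x,y_a-\mathbb E[y_a\mid\mathcal Y_S]\rangle|\le\omega$ for all external labels and all simulated queries with $\|x\|\le\varrho$. The displayed inequality holds for large $C'$, since $d\ge P'$ and $\ln Q\le d/P'$.

At such a query, Lemma 4 gives, for every external label of level $k$,
$$|\langle x,y_a\rangle|\le(1-24\omega)M_k(x)+\omega.$$
If $M_k(x)\le1/8$, this implies $s_a(x)\le s_\varnothing-2\omega$. Otherwise, $|\langle x,y_a\rangle|\le M_k(x)-2\omega$. The score has slope at least one as a function of the absolute inner product. So in both cases, every external score is at least $2\omega$ below the largest internal score.

By (9), applied to the internal labels, the simulated threshold exceeds every external score near $x$. It therefore also solves the full normalization equation. Hence $f_i=f_i^S$ near $x$ for every $i\in S$. On $\mathcal E$, the same holds at queries with $\|x\|>\varrho$, by (C2). By induction over the queries, the real and simulated runs coincide.

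Since $|S|<T$, the simulated output $\hat x$ is independent of $u_T$. By Markov's inequality,
$$\mathbb P\{\|\hat x\|\le\varrho,\ |\langle\hat x,u_T\rangle|>1\}\le\varrho^2/D\le1/16.$$
Outside this event, (C2) and (C3) give $f(\hat x)\ge\Gamma$.

Altogether, with probability at least $11/16$, the event $\mathcal E$ holds and the actual output satisfies $f(\hat x)\ge\Gamma$. Some fixed realization in $\mathcal E$ therefore satisfies claim 2.

**Part 4: Minimizing one loss.** By (13), $f_i(Uz^*)\le16\nu\ell\le4\eta/3$ for at least a $15/16$ fraction of the indices $i\in[N]$. Such an index is drawn with probability at least $3/4$.

Let $x$ minimize such an $f_i$. Then $F_{i,a}(x)\le4\eta/3<\Gamma$ for some $a$. By (C2) and (C3), we have $\|x\|\le\varrho$, and $Y_{i,a}$ has no zero columns. Inequality (10) gives
$$f(x)\le F_{i,a}(x)+3\nu\ell\varrho\le2\eta\le\Gamma/2.\qquad\square$$

It remains to construct a convex chain. We use a smoothed maximum in the style of Nemirovski and Yudin (1983).

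**Lemma 6** (A convex chain). *Let $\sqrt T\le h\le T$, $\rho_k=(h/(h+3))^{k-1}$, and $b=\rho_T/(2T^2)$. There is a $(25,17R_*,\rho_Th)$-chain, with $R_*=\|z^*\|\le8h\sqrt T$, such that every $f_U$ is convex, $3$-Lipschitz, and $(20b,38)$-smooth.*

*Proof.* All gradients below are Lipschitz. Second-derivative formulas are read almost everywhere along each line, using a one-sided derivative at a scalar breakpoint. Integrating the resulting bounds gives Assumption 2.

**Part 1: The core.** Let $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t$ for $t\ge0$. Then
$$0\le\psi''\le\psi'\le\min\{1,\psi\},\qquad1+t\le\psi(t)\le e^t.$$
Set $G_{T+1}=0$ and
$$G_k=G_{k+1}+\rho_k\psi(t_k),\qquad t_k=h+1-z_k-G_{k+1}/\rho_k,\qquad G=G_1.$$

If $|z_l|\le1$ for all $l\ge k$, backward induction gives $t_l\ge0$ and $G_l=\rho_l(h+2-z_l)$ for these $l$. Thus $G$ satisfies (C1). If $|z_T|\le1$, then $G\ge G_T\ge\rho_T(h+1)$.

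Let $z^*=(h+1+\ln(T/b))\mathbf 1$. Then $G(z^*)\le b$. Since $\ln(T/b)\le3T/h+\ln(2T^3)\le6h$, we have $R_*\le8h\sqrt T$.

Write $\pi_k=\prod_{j<k}(1-\psi'(t_j))$ and $c_k=\pi_k\rho_k\psi'(t_k)$. With $\mathbf e_k$ denoting the coordinate vectors, differentiation gives
$$\nabla G=-\sum_kc_k\mathbf e_k,\qquad0\preceq\nabla^2G\preceq\sum_kc_k\Big(\mathbf e_k+\frac{\nabla G_{k+1}}{\rho_k}\Big)\Big(\mathbf e_k+\frac{\nabla G_{k+1}}{\rho_k}\Big)^\top.$$
Put $g=\|\nabla G\|$ and $l_k=\pi_{k+1}\rho_k$. Then $c_k\le g\le\min\{1,G\}$. Also, $\|\nabla G_{k+1}\|\le\rho_k$ and $\pi_{k+1}\|\nabla G_{k+1}\|\le g$.

The intervals $(l_k,l_k+c_k)=(\pi_{k+1}\rho_k,\pi_k\rho_k)$ are disjoint, and each has length at most $g$. Consequently,
$$\sum_kc_k\frac{\|\nabla G_{k+1}\|^2}{\rho_k^2}\le\sum_kc_k\min\{1,g/l_k\}^2\le2g+\int_{2g}^\infty\frac{g^2\,dt}{(t-g)^2}=3g.$$
It follows that $\|\nabla^2G\|\le2g+6g=8\|\nabla G\|$.

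**Part 2: A minimizer.** Let $\chi(0)=0$, $\chi'(t)=\min\{1,(t-b)_+/b\}$, and $H=\chi(G)$. This function is nonnegative, convex, and $1$-Lipschitz, with $H(z^*)=0$. If $|z_T|\le1$, then $H\ge G-2b\ge\rho_Th$.

Wherever $\chi''(G)\ne0$, we have $\|\nabla G\|\le G\le2b$. Hence
$$\|\nabla^2H\|\le4b+8\|\nabla H\|.$$

**Part 3: Large arguments.** Let $\phi(0)=0$ and $\phi'(t)=\min\{1,b(e^{t_+}-1)\}$, so that $0\le\phi''\le b+\phi'$. With $r_1=\sqrt{1+16R_*^2}$, define
$$F(z,r)=H(z)+\phi\big(3(r-r_1)-H(z)\big).$$
Conditions (C1) and (C3) follow from the properties of $H$. Also, $\|\nabla F\|\le3$ and $\|\nabla^2F\|\le4b+8+10(b+1)\le25$.

If $r\ge17R_*$ and $\|z\|\le2r$, then $H(z)\le2r+R_*$. The argument of $\phi$ is then at least $R_*\ge\ln(1+1/b)$. In this range $\phi'=1$, so $H$ cancels. This proves (C2).

Since $F$ is convex and nondecreasing in $(H,r)$, the function $f_U$ is convex. Regard $H$ as a function of $x$ through $U^\top x$. Let $s=\phi'(3(r-r_1)-H)$, $X=(1-s)\|\nabla H\|$, and $Y=3s\|\nabla r\|$. Then
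$$\nabla f_U=(1-s)\nabla H+3s\nabla r,\qquad\|\nabla f_U\|\le3,$$
$$\|\nabla^2f_U\|\le4b+8X+3s+16(b+s)\le20b+19(X+s).$$

It remains to prove $X+s\le2\|\nabla f_U\|$. This is immediate if $s=0$. If $s>0$, then $\|x\|>4R_*$ and $Y\ge s$. Convexity gives
$$\langle\nabla H,x\rangle\ge\langle\nabla H,Uz^*\rangle\ge-\|\nabla H\|\|x\|/4.$$
Since $\nabla r$ points along $x$,
$$\|\nabla f_U\|^2\ge X^2+Y^2-XY/2\ge\tfrac38(X+Y)^2,$$
which proves the required inequality. $\square$

### B.4 Proof of Theorem 2

**Part (a).** Apply Lemma 5 to the chain of Lemma 6, with $\Gamma=\rho_Th$ and
$$\eta=\frac{\rho_T}{16\sqrt T}\min\Big\{1,\frac{\sigma R_0}{\varepsilon}\Big\}.$$
Rescale each loss to $\frac{2\varepsilon}{\Gamma}f_i(R_*x/R_0)$. A method for the rescaled problem induces one for the original problem with the same $n$ and $Q$.

The rescaled objective has a minimizer of norm $R_0$. Gradients are multiplied by at most $16\varepsilon\sqrt T/(\rho_TR_0)$, so their variance is at most $\sigma^2$. Assumption 3 therefore holds for every $\alpha\in(1,2]$. The levels $\Gamma$ and $\Gamma/2$ in Lemma 5 become $2\varepsilon$ and $\varepsilon$.

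The rescaled objective satisfies Assumption 2 with parameters
$$\left(\frac{1280\,\varepsilon h}{TR_0^2},\ \frac{304\,h\sqrt T}{R_0}\right).\tag{14}$$
Since $20b+38\cdot3\le124$, it is also smooth in the ordinary sense, with constant
$$\frac{124\cdot128\,\varepsilon hT}{\rho_TR_0^2}.\tag{15}$$

Choose $h=T$, so that $\rho_T\ge e^{-3}$. If $T\le(L_1R_0/304)^{2/3}$, the parameters in (14) are at most $L_0$ and $L_1$. Otherwise $T\le\sqrt{L_0R_0^2/\varepsilon}/600$, and (15) is at most $L_0$. Assumption 2 holds in both cases. Finally, $P'\le P$ for a sufficiently large absolute constant $C$.

**Part (b).** Let $H(u)=u^2/(2R_0)$ for $|u|\le R_0$, and $H(u)=|u|-R_0/2$ otherwise. Set
$$c=\frac{3\varepsilon}{R_0},\qquad f_\pm(x)=cH(x_1\mp R_0),\qquad t=\Big(\frac{\sigma}{2c}\Big)^{\frac{\alpha}{\alpha-1}}.$$
Both functions are convex and $L_0$-smooth, and their sets of $\varepsilon$-optimal points are disjoint.

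Let the loss be $(1+t)f_\pm$ with probability $1/(1+t)$, and zero otherwise. The central $\alpha$-th moment of its gradient is at most
$$c^\alpha\frac{t+t^\alpha}{1+t}\le2c^\alpha t^{\alpha-1}\le\sigma^\alpha.$$
With probability at least $e^{-n/t}$, all $n$ losses are zero. For one of the two signs, the failure probability is therefore at least $\frac12e^{-n/t}$. This gives $n\ge t\ln\frac1{2\delta}$. $\square$

**Remark 1.** For $h=T$, the rescaled objective is $1000\varepsilon\sqrt T/R_0$-Lipschitz. Hence the lower bound in part (a) holds for convex $G$-Lipschitz objectives with $T=\lfloor(GR_0/(1000\varepsilon))^2\rfloor$.

For $h=\sqrt T$, (14) permits $T=\lfloor L_1R_0/304\rfloor$. In this case $\rho_T\ge e^{-3\sqrt T}$, so part (a) holds with this larger $T$ after multiplying $P$ by $e^{\mathcal O(\sqrt T)}$.

## C Bounded Noise

We prove Theorem 3 with an extragradient step whose prediction is computed from one reused sample. The prediction uses accuracy certificates (Nemirovski et al., 2010).

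Let $B=\{x:\|x\|\le R_0\}$. Draw $\xi_0,\dots,\xi_m$, and set $\gamma=R_0/(2\sigma\sqrt m)$ and $x_1=0$. At step $k$, define
$$\Phi(y)=\nabla f(y,\xi_0)+(y-x_k)/\gamma.$$
By Proposition 1, $\|\Phi\|\le M:=2L_0R_0e^{2L_1R_0}+5\sigma\sqrt m$ on $B$.

**The prediction.** Start with $B$. Repeatedly query the centroid $y_j$ of the current set and keep the halfspace $\{u:\langle\Phi(y_j),y_j-u\rangle\ge0\}$. Stop if $\Phi(y_j)=0$. By Grünbaum's inequality, each cut retains at most a $1-1/e$ fraction of the volume.

Let $\vartheta=\min\{1,\varepsilon/(4MR_0)\}$. If some $u\in B$ satisfied $\langle\Phi(y_j),y_j-u\rangle>\varepsilon/2$ for every $j$, then $u+\vartheta(B-u)$ would survive every cut. This is impossible after more than $3d\ln(1/\vartheta)$ cuts. The minimax theorem therefore gives probability weights $p_j$ with
$$\sum_jp_j\langle\Phi(y_j),y_j-u\rangle\le\varepsilon/2\qquad\text{for all }u\in B.\tag{16}$$

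**The update.** Put $g_k=\sum_jp_j\nabla f(y_j,\xi_k)$, $x_{k+1}=\Pi(x_k-\gamma g_k)$, and $\bar y_k=\sum_jp_jy_j$. The projection satisfies
$$2\gamma\langle g_k,x_{k+1}-x^*\rangle\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2-\|x_k-x_{k+1}\|^2.$$
Inequality (16) with $u=x_{k+1}$ gives
$$2\gamma\sum_jp_j\langle\nabla f(y_j,\xi_0),y_j-x_{k+1}\rangle\le\gamma\varepsilon+\|x_k-x_{k+1}\|^2-\sum_jp_j\|y_j-x_{k+1}\|^2.$$
Bounded noise and Young's inequality give
$$2\gamma\langle\nabla f(y_j,\xi_k)-\nabla f(y_j,\xi_0),y_j-x_{k+1}\rangle\le4\gamma^2\sigma^2+\|y_j-x_{k+1}\|^2.$$
Combining the three inequalities,
$$\sum_jp_j\langle\nabla f(y_j,\xi_k),y_j-x^*\rangle\le\frac{\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2}{2\gamma}+2\gamma\sigma^2+\frac\varepsilon2.$$

The points and weights at step $k$ are independent of $\xi_k$. Replacing stochastic gradients by exact ones on the left adds a martingale difference bounded by $2\sigma R_0$. By convexity and Azuma's inequality, with probability at least $1-\delta$,
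$$f\Big(\frac1m\sum_{k=1}^m\bar y_k\Big)-f^*\le\frac\varepsilon2+\frac{2\sigma R_0\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt m}.$$
Taking $m=\lceil64\sigma^2R_0^2\varepsilon^{-2}\ln(e/\delta)\rceil$ makes the right side at most $\varepsilon$. The method uses $m+1$ samples and $\mathcal O(md(1+\ln(1/\vartheta)))$ queries, which gives the stated bounds. $\square$
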